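# Optimal dividends and monotone risk taking with a terminal value for Lévy processes with a log-convex density of downward jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study de Finetti's dividend problem with a terminal value for a company that also selects its drift and Brownian volatility from a compact menu. The jumps of the surplus are those of a Lévy process and cannot be controlled. The upward jumps are arbitrary, except that the large ones must be integrable. We prove that if the downward jumps have a log-convex Lévy density, for instance a completely monotone one, then the value function has a log-convex derivative. Consequently it is optimal to pay dividends at a barrier and to choose a volatility that increases with the surplus. For every other downward Lévy measure, this conclusion fails for some two-point menu, discount rate and terminal value. We also consider the investment problem of Hipp and Plum, for claims with a bounded density and finite mean. There the ruin-minimizing investment increases with the surplus for every premium rate if and only if the claims have a decreasing failure rate.

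*Keywords:* Lévy process; stochastic control; dividend problem; risk aversion; log-convexity; optimal investment

*2020 Mathematics Subject Classification:* Primary 93E20; Secondary 60G51, 91G05

## 1. Introduction

Should a company take less risk when its capital is low, or more? For a surplus with continuous paths, Radner and Shepp [21] found a clear answer. A company that is offered finitely many combinations of drift and volatility should move to more volatile ones as its cash grows, and should pay dividends at a barrier. With jumps the answer is less clear, since a company that would not survive its next claim may gain by gambling. In this paper we work within de Finetti's dividend problem [7] with a terminal value. We determine the uncontrolled Lévy jumps for which the answer of Radner and Shepp remains correct for all menus, discount rates and terminal values. The words increasing and decreasing are used in the weak sense.

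We first formulate the control problem. Let $\nu$ and $\nu_+$ be measures on $(0,\infty)$, describing the downward and upward jumps. We assume throughout that
$$
\int(1\wedge y^2)\,\nu(dy)<\infty,\qquad \int(y\wedge y^2)\,\nu_+(dy)<\infty ,
$$
and write $\bar\nu(x)=\nu(x,\infty)$. Let $X$ be the Lévy process, started at $0$, with generator
$$
\begin{aligned}
\mathcal I g(x)={}&\int\big[g(x-y)-g(x)+yg'(x)\mathbf 1_{\{y<1\}}\big]\,\nu(dy)\\
&+\int\big[g(x+y)-g(x)-yg'(x)\mathbf 1_{\{y<1\}}\big]\,\nu_+(dy).
\end{aligned}
$$
A *menu* is a nonempty compact set $A\subset\mathbb R\times[0,\infty)$. The option $(m,\eta)\in A$ gives drift $m$ and Brownian variance $2\eta$. Any fixed drift or Gaussian component is included in the menu. The menu need not be convex, and $\eta$ may vanish.

We use the weak formulation. A strategy $\pi$ with initial surplus $x\ge0$ consists of:

- a filtered probability space satisfying the usual conditions, carrying $X$ and an independent standard Brownian motion $B$, such that $(X,B)$ is a Lévy process relative to the filtration;
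- a progressively measurable $A$-valued process $(m_t,\eta_t)$;
- an adapted, increasing, right-continuous dividend process $L$, with $L_{0-}=0$;
- a stopping time $\tau\in[0,\infty]$, at which the company closes.

The surplus before and after dividends is
$$
Y_t=x+X_t+\int_0^t m_s\,ds+\int_0^t\sqrt{2\eta_s}\,dB_s,\qquad U_t=Y_t-L_t .
$$
We require that $U_t\ge0$ for $t<\tau$, and that $U_\tau\ge0$ if $\Delta L_\tau>0$. Thus the company must close at ruin and may close earlier. For a discount rate $q>0$ and a terminal value $S\in\mathbb R$, put
$$
v_\pi(x)=\mathrm E\left[\int_{[0,\tau]}e^{-qt}\,dL_t+Se^{-q\tau}\right],\qquad v_*(x)=\sup_\pi v_\pi(x),
$$
and let $v_*=S$ on $(-\infty,0)$. Since $L_{t\wedge\tau}\le\sup_{s\le t}Y_s$, the expected discounted dividends are at most $x+C$, where $C$ does not depend on $x$, $\pi$ or $S$.

Suppose that $A$ is a single point and $\nu_+=0$. Then this is the problem that Loeffen [15] solved for completely monotone Lévy densities, following work on $S=0$ in [1] and [14]. The assumption under which a barrier is optimal was weakened to a log-convex density in [13], for $S=0$, and to a log-convex tail in [17]. Models with upward jumps and no choice of risk are considered in [23] and [24]. For diffusion models with a choice of risk or a liquidation value, see [4], [10] and [21].

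When jumps and a choice of risk are both present, the results we know of are of a different kind. Hipp and Plum [8] proved the existence of a ruin-minimizing investment strategy in the Cramér–Lundberg model. The behaviour of such strategies at small or large surplus is studied in [3] and [9]. Azcue and Muler [2] treated dividends together with investment of a fraction of the surplus, and obtained band strategies. We are not aware of an earlier condition on a general jump measure that makes the optimal risk monotone over the whole range of the surplus.

We now describe the strategies that appear in our results. A *monotone rule* is a pair $(a,\alpha)$, where $a\in[0,\infty)$ and $\alpha:[0,a]\to A$ has both components increasing. A strategy *follows* this rule if, almost surely,
$$
L_t=\sup_{s\le t}(Y_s-a)^+\ \text{ for }t\le\tau,\qquad (m_t,\eta_t)=\alpha(U_t)\ \text{ for a.e. }t<\tau,
$$
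and $U_\tau\le0$ on $\{\tau<\infty\}$. The rule is *optimal* if, for every $x\ge0$, some strategy that follows it attains $v_*(x)$. As in [15], the *take-the-money-and-run strategy* pays out everything and closes at once. Its value is $x+S$.

We count the zero function as log-convex. The second derivative of a function with a convex first derivative is understood as a right derivative.

**Theorem 1.** *Suppose that $\nu$ has a log-convex density. Then the following hold for every menu $A$, every $q>0$ and every $S\in\mathbb R$.*

*(i) The function $v_*$ is continuous and concave on $[0,\infty)$ and has a log-convex derivative on $(0,\infty)$. Thus*
$$
\rho=-v_*''/v_*'
$$
*is nonnegative and decreasing. The level $a^*=\inf\{x>0:v_*'(x)=1\}$ is finite.*

*(ii) For $x>0$, let $\alpha^*(x)$ be the maximizer of $m-\eta\rho(x)$ over $A$ with the smallest $\eta$. Let $\alpha^*(0)$ be the option with the largest drift among those with the smallest $\eta$ in $A$. Then $(a^*,\alpha^*)$ is an optimal monotone rule. Moreover, every optimal strategy maximizes $m-\eta\rho(U_t)$ at almost every time $t<\tau$ with $U_t>0$.*

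*(iii) The take-the-money-and-run strategy is optimal for all $x$ if and only if $qS\ge c_*$, where*
$$
c_*=\max_{(m,\eta)\in A}m+\int_{(0,1)}y\,\nu(dy)+\int_{[1,\infty)}y\,\nu_+(dy)\in(-\infty,\infty].
$$

For a finite menu, part (ii) says that the options in use occupy consecutive intervals of the surplus, in order of volatility. If the company may hold an amount in $[0,K]$ of an independent stock with drift $\mu>0$ and volatility $\sigma>0$, it should hold $K\wedge\mu/(\sigma^2\rho(x))$, which increases with $x$. Every completely monotone density is log-convex. The theorem therefore covers Pareto claims, mixtures of exponentials, and gamma and Weibull claims with shape parameter at most one. It also covers variance gamma and tempered stable processes with jumps in both directions.

The hypothesis of Theorem 1 is necessary, whatever $\nu_+$ is.

**Theorem 2.** *Suppose that $\nu$ does not have a log-convex density. Then there exist $r>0$, $q>0$ and $S<0$ such that no monotone rule is optimal for the menu $\{(0,1),(r,2)\}$.*

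A converse of a different type, concerning barrier optimality in renewal models, is given in [18].

Our last result concerns the problem of Hipp and Plum. A Cramér–Lundberg insurer has premium rate $c>0$ and a finite, nonzero claim measure $\nu$. It pays no dividends and may hold any amount of an independent stock with drift $\mu>0$ and volatility $\sigma>0$. When $\nu$ has a bounded density, it is shown in [8] that the maximal survival probability $\delta$ belongs to $C^1[0,\infty)\cap C^2(0,\infty)$. It satisfies $\delta(0)>0$, $\delta'>0$, $\delta''<0$ and
$$
c\delta'(x)-\frac{\mu^2}{2\sigma^2}\frac{\delta'(x)^2}{\delta''(x)}
=\delta(0)\bar\nu(x)+\int_0^x\bar\nu(x-y)\delta'(y)\,dy. \tag{1}
$$
The optimal amount invested is $\theta^*=-\mu\delta'/(\sigma^2\delta'')$, and $\theta^*(0+)=0$.

**Theorem 3.** *Suppose that the claims have a bounded density and finite mean. If $\bar\nu$ is log-convex, that is, if the claims have a decreasing failure rate, then $\theta^*$ is increasing for all $c,\mu,\sigma>0$. Conversely, if for some $\mu,\sigma>0$ the function $\theta^*$ is increasing for arbitrarily large values of $c$, then $\bar\nu$ is log-convex.*

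Our starting point is Corollary 1 of [15], which says that the derivative of the scale function $W^{(q)}$ is log-convex when the Lévy density is completely monotone; see also [17]. In those papers this property serves to prove that a barrier is optimal. For $S=0$, however, the value function below the barrier is a multiple of $W^{(q)}$. The property then says that the company has decreasing absolute risk aversion in the sense of Pratt [19], and it is this coefficient that governs the choice from a menu. In portfolio problems without ruin, an increasing investment is known to be inherited from a suitable utility function [5]. Here the shareholders are risk neutral and all risk aversion comes from the threat of ruin.

Scale functions are not available in our setting, because the equation for $v_*$ is nonlinear and involves jumps in both directions. We use a two-point maximum principle for $\rho$ instead. Maximizing over several points to prove a shape property is a familiar device; see [12]. Comparing an equation at two points, with a weight supplied by a log-convex kernel, goes back to renewal theory [6], and is applied to linear spectrally negative equations in [16, Theorem 2]. Two further observations drive our proof. At an extremum of $\rho$ the menu drops out of the twice differentiated equation. In addition, the weight can be chosen to control the downward and upward jumps simultaneously.

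Section 2 proves log-convexity for finite jump measures and nondegenerate menus. Section 3 removes these restrictions and proves Theorem 1. Theorems 2 and 3 are proved in Sections 4 and 5.

## 2. The barrier equation

For any menu, write
$$
H(p,P)=\max_{(m,\eta)\in A}(mp+\eta P),\qquad \bar m=H(1,0).
$$
In this section the data are *regular*. This means that $\nu_+$ is finite, that $\eta>0$ on $A$, and that $\nu$ has a strictly positive log-convex density $f$ which is continuous on $[0,\infty)$.

Within this section we move the compensating drift from $\mathcal I$ into the menu. This leaves the expression $H(g',g'')+\mathcal Ig$ unchanged, and now
$$
\mathcal Ig(x)=\int_0^\infty[g(x-y)-g(x)]f(y)\,dy+\int[g(x+y)-g(x)]\,\nu_+(dy).
$$
Let $\Lambda$ be the total mass of $\nu+\nu_+$, let $\mu_+=\int y\,\nu_+(dy)$, and put $k=\bar\nu+q$.

We use two elementary facts. First, changing one argument at a time gives
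$$
H(p_1,P_1)-H(p_2,P_2)=m(p_1-p_2)+\eta(P_1-P_2). \tag{2}
$$
Here $m$ and $\eta>0$ depend on the arguments, but $|m|$, $\eta$ and $1/\eta$ are bounded in terms of $A$. In particular, the equation $H(p,P)=z$ determines $P$ as a Lipschitz function of $(p,z)$.

Second, for $x_1<x_2$, log-convexity makes $f(x_2+s)/f(x_1+s)$ increasing in $s$. Hence
$$
\frac{f(x_2-y)}{f(x_1-y)}\le\frac{f(x_2)}{f(x_1)}\le\frac{\bar\nu(x_2)}{\bar\nu(x_1)}\le\frac{k(x_2)}{k(x_1)}\le1,\qquad 0\le y<x_1. \tag{3}
$$
These inequalities hold for every strictly positive log-convex Lévy density, regular or not.

For $a>0$, the *barrier equation* asks for a function $v$ that is $C^2$ on $[0,a]$ and satisfies
$$
\begin{gathered}
H(v',v'')=R:=qv-\mathcal Iv\quad\text{on }[0,a],\\
v=S\ \text{ on }(-\infty,0],\qquad v'(a-)=1,\qquad v(x)=v(a)+x-a\ \text{ for }x\ge a .
\end{gathered} \tag{4}
$$
Set $\ell(x)=3\log(1+e^x)$ and $C_0=\sup_x[H(\ell',\ell'')+\mathcal I\ell](x)$, which is finite.

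**Lemma 1.** *For each $a>0$, problem (4) has a unique solution $v_a$, and*
$$
S\wedge0\le v_a\le\ell+\max(S,C_0/q). \tag{5}
$$
*If $R_a=qv_a-\mathcal Iv_a$, then $a\mapsto R_a(a)$ is continuous and tends to $qS-\mu_+$ as $a\downarrow0$.*

*Proof.* For $g\in C[0,a]$ and $z\in\mathbb R$, the initial value problem
$$
H(w',w'')=(q+\Lambda)w-g,\qquad w(0)=S,\quad w'(0)=z
$$
has a unique solution, which depends continuously on $z$. By (2), the difference $h=w_1-w_2$ of two such solutions satisfies
$$
\eta h''+mh'=(q+\Lambda)h-(g_1-g_2).
$$
If $g_1=g_2$ and $z_1>z_2$, then $h''\ge-Ch'$ as long as $h'>0$. Thus $h'(a)\ge(z_1-z_2)e^{-Ca}$, and exactly one $z$ gives $w'(a)=1$.

Make this choice of $z$ for each $g$. At a positive maximum of $h$ we then have $h'=0$ and $h''\le0$. Applying the same reasoning to $-h$ gives $\|h\|_\infty\le\|g_1-g_2\|_\infty/(q+\Lambda)$. Now take $g=\mathcal Iv+\Lambda v$, where $v\in C[0,a]$ satisfies $v(0)=S$ and is extended as in (4). The map $v\mapsto w$ is a contraction with constant $\Lambda/(q+\Lambda)$. This proves existence and uniqueness.

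If $\sup(v_a-\ell)>S$, the supremum is attained in $(0,a)$, because $\ell'>1$ on $[0,\infty)$. At that point $qv_a\le H(\ell',\ell'')+\mathcal I\ell\le C_0$. If $\inf v_a<S$, the infimum is attained in $(0,a)$, and there $qv_a\ge0$. This proves (5).

For $a$ in a bounded set, (4) and (5) give $|v_a''|\le C(1+|v_a'|)$. Since $v_a'(a)=1$, Gronwall's inequality bounds $v_a'$ and $v_a''$ uniformly. Thus, if $a_j\to a>0$, the sequence $v_{a_j}$ is relatively compact for uniform convergence of the functions and their derivatives on $[0,\infty)$. Every limit solves (4), so it equals $v_a$. Similarly $v_a(x)\to S+x^+$ uniformly as $a\downarrow0$. The assertions about $R_a(a)$ follow. ∎

Put $u=v_a'$ on $[0,\infty)$. The function $R=R_a$ is $C^1$ there, and $R'=-N$, where
$$
N(x)=\int_0^xf(x-y)[u(y)-u(x)]\,dy+\int[u(x+y)-u(x)]\,\nu_+(dy)-k(x)u(x). \tag{6}
$$
By (2) and (4), the function $R-H(u,0)$ has the same sign as $u'$ on $[0,a]$. At a point $x\in(0,a]$ with $u'(x-)=0$, this function vanishes and has left derivative $-N(x)$. At such a point, therefore,
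$$
\begin{aligned}
N(x)&\ge0\quad\text{if }u\le u(x)\text{ on a left neighbourhood of }x,\\
N(x)&\le0\quad\text{if }u\ge u(x)\text{ on a left neighbourhood of }x.
\end{aligned} \tag{7}
$$

**Lemma 2.** *If $v_a''(a-)\le0$, then $v_a$ is concave on $[0,\infty)$.*

*Proof.* Otherwise $u(x_2)-u(x_1)$ has a strictly positive maximum over $0\le x_1\le x_2$. Choose a maximizing pair with $x_2\le a$. Then
$$
u\ge u(x_1)\ \text{ on }[0,x_2],\qquad u\le u(x_2)\ \text{ on }[x_1,\infty).
$$
In particular $u(x_2)\ge1$. We have $u'(x_2-)=0$, using the hypothesis if $x_2=a$. Thus $N(x_2)\ge0$ by (7). If $x_1=0$, this contradicts (6). Hence $x_1>0$ and $N(x_1)\le0$.

Let $\lambda=k(x_2)/k(x_1)$. For $y<x_1$, (3) gives
$$
f(x_2-y)[u(y)-u(x_2)]\le\lambda f(x_1-y)[u(y)-u(x_1)].
$$
For $x_1<y<x_2$, the left-hand side is nonpositive. For $y>0$, maximality of the pair gives
$$
u(x_2+y)-u(x_2)\le\min\{0,\,u(x_1+y)-u(x_1)\}\le\lambda[u(x_1+y)-u(x_1)].
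$$
Inserting these inequalities in (6), we obtain
$$
N(x_2)\le\lambda N(x_1)-k(x_2)[u(x_2)-u(x_1)]<0,
$$
which is a contradiction. ∎

**Proposition 1.** *For regular data there exist $a\ge0$ and a function $v$ with the following properties. It equals $S$ on $(-\infty,0]$, is concave and $C^2$ on $[0,\infty)$, has $v'=1$ on $[a,\infty)$, and obeys the bounds (5). Moreover,*
$$
H(v',v'')+\mathcal Iv-qv\le0\quad\text{on }(0,\infty), \tag{8}
$$
*with equality on $(0,a]$.*

*Proof.* If $qS\ge\bar m+\mu_+$, take $a=0$ and $v(x)=S+x^+$.

Suppose that $qS<\bar m+\mu_+$. By (4), $v_a''(a-)$ has the sign of $R_a(a)-\bar m$, which is negative for small $a$ by Lemma 1. Whenever it is negative, Lemma 2 gives $v_a'\ge1$, and hence $R_a(a)\ge q(S+a)-\mu_+$. It therefore cannot be negative for large $a$. By continuity, there is an $a>0$ with $v_a''(a-)=0$. The function $v=v_a$ is then $C^2$ and concave on $[0,\infty)$.

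It remains to prove that $R\ge\bar m$ on $[a,\infty)$. On that interval,
$$
\frac{N(x)}{k(x)}=\int_0^a\frac{f(x-y)}{k(x)}[u(y)-1]\,dy-1,
$$
which is decreasing by (3). By (7), $N(a)\le0$. Hence $R'=-N\ge0$ on $[a,\infty)$, and $R(a)=\bar m$. ∎

The next theorem is the main step of the paper.

**Theorem 4.** *For regular data, the function $v$ of Proposition 1 has a log-convex derivative on $[0,\infty)$.*

*Proof.* We may assume that $a>0$. Let $u=v'$ and $\rho=-u'/u$. The function $\rho$ is continuous and nonnegative, and it vanishes on $[a,\infty)$. We must show that it is decreasing.

*Step 1: a condition at local extrema.* The function $G(r)=H(1,-r)$ is strictly decreasing and has a Lipschitz inverse. Equation (4) reads
$$
G(\rho)=J:=R/u\quad\text{on }[0,a].
$$
Here $R$ is $C^2$, $J$ is $C^1$, and $uJ'=R'+\rho R$.

Let $x\in(0,a)$ be a local extremum of $\rho$. It is a local extremum of $J$ of the opposite kind, so $J'(x)=0$. As $G^{-1}$ is Lipschitz, $\rho'(x)$ exists and equals $0$. Thus $uJ'$ is differentiable at $x$, with derivative
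$$
R''(x)+\rho(x)R'(x)=-Q(x),\qquad Q:=N'+\rho N .
$$
It follows that, in $(0,a)$,
$$
Q\le0\ \text{ at local maxima of }\rho,\qquad Q\ge0\ \text{ at local minima of }\rho. \tag{9}
$$
To compute $Q$, rewrite (6) as
$$
N(x)=\int_0^xf(y)u(x-y)\,dy+\int u(x+y)\,\nu_+(dy)-(q+\Lambda)u(x).
$$
Differentiation gives
$$
\begin{aligned}
Q(x)={}&u(0)f(x)+\int_0^xf(x-y)u(y)[\rho(x)-\rho(y)]\,dy\\
&+\int u(x+y)[\rho(x)-\rho(x+y)]\,\nu_+(dy).
\end{aligned} \tag{10}
$$
Neither the menu, nor $q$, nor $S$ appears explicitly in (10).

*Step 2: choice of two points and a weight.* Suppose that $\rho$ is not decreasing. Choose $0\le x_1<x_2$ maximizing $\rho(x_2)-\rho(x_1)$, and write $r_i=\rho(x_i)$. Then $r_2>r_1\ge0$, so $x_2<a$. Also,
$$
\rho\ge r_1\ \text{ on }[0,x_2],\qquad \rho\le r_2\ \text{ on }[x_1,\infty). \tag{11}
$$
By (9), $Q(x_2)\le0$. If $x_1=0$, then (10) and (11) give $Q(x_2)\ge u(0)f(x_2)>0$. Hence $x_1>0$ and $Q(x_1)\ge0$. We will reach a contradiction by proving that
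$$
Q(x_2)>\lambda Q(x_1),\qquad\text{where }\lambda=\min\left\{e^{-r_2(x_2-x_1)},\ \frac{f(x_2)}{f(x_1)}\right\}. \tag{12}
$$
Put $\phi_i=u(r_i-\rho)=u'+r_iu$, and note that $\phi_2\ge\phi_1$.

*Step 3: upward jumps.* For $y>0$, maximality of the pair and (11) give
$$
r_2-\rho(x_2+y)\ge\max\{0,\ r_1-\rho(x_1+y)\}.
$$
By (11) we also have
$$
u(x_2+y)\ge e^{-r_2(x_2-x_1)}u(x_1+y)\ge\lambda u(x_1+y).
$$
Therefore $\phi_2(x_2+y)\ge\lambda\phi_1(x_1+y)$. The upward jumps thus contribute a nonnegative amount to $Q(x_2)-\lambda Q(x_1)$.

*Step 4: downward jumps.* The integral $\int_{x_1}^{x_2}f(x_2-y)\phi_2(y)\,dy$ is strictly positive, since $\phi_2\ge0$ on this interval and $\phi_2(x_1)>0$. Set
$$
D(y)=f(x_2-y)-\lambda f(x_1-y),\qquad 0\le y\le x_1 .
$$
To prove (12), it now suffices to show that
$$
u(0)D(0)+\int_0^{x_1}\big[f(x_2-y)\phi_2(y)-\lambda f(x_1-y)\phi_1(y)\big]\,dy\ge0. \tag{13}
$$
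Because $\phi_2\ge\phi_1$, the integrand is bounded below both by $D\phi_1$ and by $D\phi_2$.

The choice of $\lambda$ gives $D(0)\ge0$. Let $y_0$ be the first zero of $D$, with $y_0=x_1$ if there is none. The ratio $f(x_2-y)/f(x_1-y)$ decreases in $y$, so $D\le0$ on $(y_0,x_1)$. By (11), $\phi_1\le0$ there as well. The integral over $(y_0,x_1)$ is therefore nonnegative. This proves (13) if $y_0=0$.

If $y_0>0$, then $D(0)>0$, which forces $\lambda=e^{-r_2(x_2-x_1)}$. The function $g(s)=e^{r_2s}f(s)$ is log-convex and hence convex. Consequently
$$
e^{-r_2y}D(y)=e^{-r_2x_2}\,[g(x_2-y)-g(x_1-y)]
$$
is decreasing in $y$. Since $\phi_2(y)=e^{-r_2y}(e^{r_2y}u(y))'$, integration by parts gives
$$
u(0)D(0)+\int_0^{y_0}D\phi_2\,dy
=u(y_0)D(y_0)-\int_0^{y_0}e^{r_2y}u(y)\,d\big(e^{-r_2y}D(y)\big)\ge0 .
$$
This proves (13), and with it (12). ∎

## 3. Proof of Theorem 1

We return to the operator $\mathcal I$ of Section 1 and assume only that $\nu$ has a log-convex density $f$. We construct a candidate value function as a limit of regular problems, find a strategy that attains it, and then identify that strategy. A strategy for the menu $\operatorname{conv}A$ will be called *relaxed*. Passing to the convex hull does not change $H$.

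**Lemma 3** (Verification lemma). *Let $V=S$ on $(-\infty,0)$. Suppose that $V$ is continuous and concave on $[0,\infty)$ with $V(0)\ge S$, has a log-convex derivative $V'\ge1$ on $(0,\infty)$, and satisfies (8). Then $v_\pi(x)\le V(x)$ for every $x\ge0$ and every relaxed strategy $\pi$.*

*If equality holds, then almost surely $U_\tau\le0$ on $\{\tau<\infty\}$, and $(m_t,\eta_t)$ attains the maximum in $H(V'(U_t),V''(U_t))$ for almost every $t<\tau$ with $U_t>0$.*

The proof is given in Appendix A.

For $n\ge1$, consider the regular data
$$
f_n(y)=f(y+1/n)+e^{-y}/n,\qquad \nu_{+,n}=\nu_+|_{[1/n,\infty)},\qquad A_n=A+(0,1/n).
$$
Sums of log-convex functions are log-convex, so $f_n$ is log-convex. A log-convex Lévy density is decreasing, so $f_n(y)\le f(y)+e^{-y}$. Also $f_n\to f$ pointwise. Let $X^n$ and $\mathcal I_n$ be the corresponding process and generator, compensated as in Section 1. Let $a_n$ and $v_n$ be given by Proposition 1.

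**Proposition 2.** *Along a subsequence, $v_n$ converges locally uniformly on $(0,\infty)$ to a function $V$. With $V(0)=V(0+)$ and $V=S$ on $(-\infty,0)$, this function satisfies the hypotheses of Lemma 3. Along the same subsequence,*
$$
a_n\to a^*:=\inf\{x>0:V'(x)=1\}<\infty.
$$

*Proof.* The constant $C_0$ in (5) is bounded uniformly in $n$, because $\ell$ is increasing and $\ell'$ and $\ell''$ are bounded. Thus $S+x\le v_n(x)\le\ell(x)+C$ for $x\ge0$.

If $a_n\ge1$, the downward part of $\mathcal I_nv_n(a_n)$ is nonpositive, since $v_n'\ge1$. Equality in (8) at $a_n$ then gives
$$
q(S+a_n)\le\bar m+\int_{[1,\infty)}y\,\nu_+(dy).
$$
Hence $(a_n)$ is bounded.

On $(0,\infty)$, the functions $v_n$ are concave and, by Theorem 4, the functions $v_n'$ are convex. It follows that $v_n'$ and $v_n''$ are locally bounded there, uniformly in $n$. Pass to a subsequence along which $a_n\to a_\infty$, and $v_n\to V$ and $v_n'\to V'$ locally uniformly. The function $V'$ is decreasing, log-convex, at least $1$, and equal to $1$ on $(a_\infty,\infty)$. By convexity, $v_n''\to V''$ outside a countable set.

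Locally uniformly in $x>0$, the integrands defining $\mathcal I_nv_n(x)$ are bounded by $C(1\wedge y^2)$ for downward jumps and by $C(y\wedge y^2)$ for upward jumps. As $\nu$ has no atoms, dominated convergence shows that $\mathcal I_nv_n\to\mathcal IV$ and that $\mathcal IV$ is continuous on $(0,\infty)$. Hence $V$ satisfies (8), with equality on $(0,a_\infty)$. This holds first outside a countable set, and then everywhere by right-continuity.

Clearly $a^*\le a_\infty$. Let $\omega$ be the finite positive measure on $[0,a^*]$ whose distribution function is $V(x)-S-x^+$. For $x>a^*$, the left-hand side of (8) has derivative
$$
\int f(x-y)\,\omega(dy)-\bar\nu(x)-q .
$$
If $\nu=0$, this equals $-q$. Otherwise, its ratio to $\bar\nu(x)$ is strictly decreasing by (3). In either case, equality in (8) cannot hold on an interval to the right of $a^*$. Thus $a_\infty=a^*$. ∎

Define $\rho=-V''/V'$, and define $\alpha^*$ from $\rho$ as in Theorem 1(ii). Let $O$ be the open set of points $x>0$ near which $\rho$ is constant.

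**Proposition 3.** *For every $x\ge0$ there is a relaxed strategy $\pi$ with $v_\pi(x)\ge V(x)$ such that $L_t=\sup_{s\le t}(Y_s-a^*)^+$, and such that $(m_t,\eta_t)=\alpha^*(U_t)$ for almost every $t$ with $U_t\in O$.*

*Proof.* On $O$, the function $\alpha^*$ is locally constant and $V''$ is continuous. By convexity, $v_n''\to V''$ uniformly on compact subsets of $O$. We can therefore choose $\varepsilon_n\to0$ and compact sets $O_n\subset O$ with two properties. Every compact subset of $O$ lies in $O_n$ for large $n$. On $O_n$, the choice $(m,\eta)=\alpha^*$ satisfies
$$
mv_n'+\eta v_n''>H(v_n',v_n'')-\varepsilon_n. \tag{14}
$$
Condition (14) is open in the space variable and convex in $(m,\eta)$. A partition of unity therefore gives a Lipschitz map $\alpha_n:\mathbb R\to\operatorname{conv}A$ that satisfies (14) on $[0,a_n]$ and equals $\alpha^*$ on $O_n$.

Choose $x_n\to x$ with $x_n>0$ and $v_n(x_n)\to V(x)$. Let $U^n=Y^n-L^n$ be driven by $X^n$ from $x_n$, use the option $\alpha_n(U^n)+(0,1/n)$, and be reflected at $a_n$. The drift and volatility are Lipschitz, so this equation has a strong solution. Put $\tau_n=\inf\{t\ge0:U^n_t\le0\}$. Itô's formula, Proposition 1 and (14) give
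$$
\mathrm E\left[\int_{[0,\tau_n]}e^{-qt}\,dL^n_t+Se^{-q\tau_n}\right]\ge v_n(x_n)-\varepsilon_n/q. \tag{15}
$$
In Appendix B we show that a weak limit of these strategies has the required properties. ∎

*Proof of Theorem 1.* By Lemma 3, the strategy $\pi$ of Proposition 3 has value $V(x)$ and is optimal among relaxed strategies. We claim that $(m_t,\eta_t)=\alpha^*(U_t)$ for almost every $t<\tau$. This is already known when $U_t\in O$.

When $U_t>0$, Lemma 3 shows that $(m_t,\eta_t)$ maximizes $m-\eta\rho(U_t)$. The maximizer of $m-\eta r$ over $\operatorname{conv}A$ is unique unless $r$ is one of the countably many kinks of the convex function $r\mapsto H(1,-r)$. Each level set of $\rho$ is an interval whose interior lies in $O$. Hence the claim holds whenever $U_t$ is outside a certain countable set $Z$, which contains $0$.

By the occupation density formula, $\eta_t=0$ for almost every $t$ with $U_t\in Z$. If also $U_t>0$, then $(m_t,\eta_t)$ is the maximizer with the smallest $\eta$, which is $\alpha^*(U_t)$. At almost every time with $U_t=0$, the drift must be the largest one compatible with $\eta=0$. Otherwise we could raise the drift and pay out the difference, which would leave $U$ unchanged and increase the value. This proves the claim.

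After a change on a null set and after time $\tau$, the strategy $\pi$ is therefore $A$-valued. Thus $v_*=V$, which proves (i). By Lemma 3, $U_\tau\le0$ on $\{\tau<\infty\}$.

If $r>r'\ge0$, and $(m,\eta)$ and $(m',\eta')$ are the corresponding maximizers, then
$$
r'(\eta'-\eta)\le m'-m\le r(\eta'-\eta).
$$
Hence $\eta'\ge\eta$ and $m'\ge m$. The first inequality also holds with $(m,\eta)=\alpha^*(0)$, for which $\eta'\ge\eta$ by definition. Since $\rho$ is decreasing, $(a^*,\alpha^*)$ is a monotone rule, and $\pi$ follows it. The last assertion of (ii) is the equality case of Lemma 3.

For (iii), insert the function $S+x^+$ into the left-hand side of (8). The result is
$$
\bar m+\int_{[1,\infty)}y\,\nu_+(dy)+\int\big[y\mathbf 1_{\{y<1\}}-(y\wedge x)\big]\,\nu(dy)-q(S+x).
$$
This decreases in $x$ and tends to $c_*-qS$ as $x\downarrow0$. If $qS\ge c_*$, Lemma 3 shows that $v_*(x)=S+x$. The converse follows because $v_*$ satisfies (8). ∎

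## 4. Proof of Theorem 2

The idea is that a very impatient company facing a very large penalty cares mainly about its instantaneous rate of ruin. Its marginal value of capital is then nearly proportional to the Lévy density.

Suppose that $\nu\ne0$ and that, for all $r,q>0$ and $S<0$, some monotone rule is optimal for the menu $\{(0,1),(r,2)\}$. We show that $\nu$ has a log-convex density. Call a function on an interval a *valley* if it is decreasing to the left of some point and increasing to the right of it, where either part may be empty. Fix $r>0$.

*Step 1: $e^{rx}v_*'(x)$ is a valley below the barrier.* Let the optimal rule have barrier $a$. For some $b\in[0,a]$, it uses the first option on $(0,b)$ and the second on $(b,a)$. Let $Y^1$ and $Y^2$ be the Lévy processes obtained by using one option permanently. Their generators satisfy
$$
(\Gamma_2-\Gamma_1)g=g''+rg'.
$$

The function $v_*$ is increasing on $[0,\infty)$ and continuous on $(0,\infty)$. To see the continuity, let $0<x<y$ and run $Y^1$ from $x$ until it leaves $(x/2,y)$. If it exits above, pay down to $y$ and continue optimally. Otherwise close the company. Because $Y^1$ has a Gaussian component, the discounted probability of exit above tends to $1$ as $y-x\to0$, locally uniformly in $x$.

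Let $I$ be an open interval with compact closure in $(0,\infty)$, and let $T$ be its exit time. Then
$$
v_*(x)\ge\mathrm E_x\big[e^{-qT}v_*(Y^i_T)\big],\qquad x\in I,\quad i=1,2. \tag{16}
$$
Indeed, a solvent company can pay down at time $T$ to a point of a fine grid and continue optimally from there.

Equality holds in (16) if $i=1$ and $\bar I\subset(0,b)$, and if $i=2$ and $\bar I\subset(b,a)$. In these cases the optimal surplus follows $Y^i$ until $T$. Given that $Y_T^i$ lies in a cell of the grid, the rest of the strategy can be used from the upper end of that cell after an extra payment. Its value is therefore at most $v_*$ at that end. Taking $\{0\}$ as a separate cell and refining the grid gives the reverse inequality.

By translation invariance, these relations also hold for a mollification $w$ of $v_*$, on slightly smaller intervals. Dynkin's formula gives $(\Gamma_i-q)w\le0$, with equality on the corresponding intervals. Subtracting and removing the mollification, we find that, as distributions,
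$$
v_*''+rv_*'\le0\ \text{ on }(0,b),\qquad v_*''+rv_*'\ge0\ \text{ on }(b,a).
$$
Since $v_*$ is increasing and continuous at $b$, it is locally absolutely continuous on $(0,a)$, and $e^{rx}v_*'(x)$ is a valley there.

*Step 2: a large penalty.* Put $\Psi_q(x)=\inf_\pi\mathrm E[e^{-q\tau}]$. The bound on dividends in Section 1 gives
$$
0\le\frac{v_*(x)}{|S|}+\Psi_q(x)\le\frac{x+C_q}{|S|}. \tag{17}
$$
Using one option and paying no dividends shows that $\Psi_q(x)\to0$ as $x\to\infty$.

We also have $\Psi_q>0$. Let $M_t=\int_0^t\sqrt{2\eta_s}\,dB_s$. The process $B$ remains a Brownian motion when the whole path of $X$ is added to the filtration, so $\mathrm E[M_1^2\mid X]\le4$. For every strategy, Chebyshev's inequality gives
$$
\mathrm P(\tau\le1)\ge\mathrm P(Y_1<0)\ge\tfrac59\,\mathrm P(X_1<-x-r-3)>0 .
$$

It follows that $a\to\infty$ as $S\to-\infty$. Otherwise, since $v_*$ has slope one above $a$, (17) would make $\Psi_q$ constant on a half-line. For each positive integer $q$ we can therefore choose $S_q<0$ such that the barrier exceeds $q$ and the function $w_q=qv_*/|S_q|$ satisfies
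$$
|w_q+q\Psi_q|\le1/q\quad\text{on }[0,q]. \tag{18}
$$

*Step 3: a large discount rate.* We claim that $q\Psi_q(x)\to\bar\nu(x)$ at every continuity point $x>0$ of $\bar\nu$. We use the following consequence of [22, Corollary 8.9]. If a Lévy process $\xi$ starts at $0$ and has downward jump measure $\nu$, then $\mathrm P(\xi_t<-y)/t\to\bar\nu(y)$ as $t\downarrow0$, at every continuity point $y>0$.

For every strategy, and for $rt<\varepsilon$,
$$
\mathrm P(\tau\le t)\ge\mathrm P(X_t<-x-2\varepsilon)-\mathrm P(M_t>\varepsilon)
\ge\mathrm P(X_t<-x-2\varepsilon)-e^{-\varepsilon^2/(8t)} .
$$
For the strategy that runs $Y^1$ until ruin without dividends, the strong Markov property gives
$$
\mathrm P(\tau\le t)\,\mathrm P\Big(\sup_{s\le t}(Y^1_s-Y^1_0)<\varepsilon\Big)\le\mathrm P_x(Y^1_t<\varepsilon).
$$
Since $q\,\mathrm E[e^{-q\tau}]=q^2\int_0^\infty e^{-qt}\,\mathrm P(\tau\le t)\,dt$, the claim follows by letting first $q\to\infty$ and then $\varepsilon\downarrow0$.

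*Step 4: conclusion.* By (18) and Step 3, $w_q\to-\bar\nu$ at continuity points. The measures $w_q'(x)\,dx$ on $(0,q)$ therefore converge vaguely to $\nu$ on $(0,\infty)$. Away from its turning point, a valley is at most the larger of its averages over an adjacent interval on the left and one on the right. Hence the functions $e^{rx}w_q'(x)$ are locally bounded, uniformly for large $q$. By Helly's theorem, $e^{rx}\nu(dx)$ has a density that is a valley.

This holds for every $r>0$. Thus $\nu$ has a right-continuous density $f$ such that
$$
e^{rz}f(z)\le\max\{e^{rx}f(x),\,e^{ry}f(y)\},\qquad 0<x<z<y,\quad r\ge0, \tag{19}
$$
where the case $r=0$ follows by continuity in $r$.

Take $r=0$ and let $y\to\infty$ along a sequence with $f(y)\to0$. This shows that $f$ is decreasing. If $f(y)=0$ for some $y$, letting $r\to\infty$ in (19) gives $f\equiv0$, which was excluded. For $x<y$ we may therefore choose $r\ge0$ so that the two terms in the maximum are equal. With that choice, (19) is the defining inequality of log-convexity. ∎

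## 5. Proof of Theorem 3

Put $u=\delta'/\delta(0)$, $\rho=-u'/u$ and $\kappa=\mu^2/(2\sigma^2)$. The function $\rho$ is continuous and strictly positive on $(0,\infty)$, with $\rho(0+)=\infty$, and $\theta^*=\mu/(\sigma^2\rho)$. Equation (1) becomes
$$
(c+\kappa/\rho)\,u=\bar\nu+\bar\nu*u. \tag{20}
$$

Suppose that $\bar\nu$ is log-convex, and let $-f$ be its left derivative. Fix a value $r$ of $\rho$, and let $x_0>0$ be the first point at which $\rho=r$. It suffices to show that $\rho\le r$ on $[x_0,\infty)$. Define
$$
\phi=u'+ru,\qquad \chi=\bar\nu+\bar\nu*u-(c+\kappa/r)u=\frac{\kappa}{r\rho}\,\phi .
$$
Both functions are negative on $(0,x_0)$ and vanish at $x_0$. Since $u$ is monotone and bounded, $u'$ is integrable near $0$, and $(\bar\nu*u)'=u(0)\bar\nu+\bar\nu*u'$. With left derivatives, we obtain for $x\ge x_0$
$$
\chi'(x)+r\chi(x)+(c+\kappa/r)\phi(x)=\int_{x_0}^x\bar\nu(x-y)\phi(y)\,dy+F(x), \tag{21}
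$$
where
$$
\frac{F(x)}{\bar\nu(x)}=r+u(0)-\frac{f(x)}{\bar\nu(x)}-\int_0^{x_0}\frac{\bar\nu(x-y)}{\bar\nu(x)}\,|\phi(y)|\,dy .
$$
By log-convexity, $F/\bar\nu$ is increasing. Equation (21) at $x_0$ gives $F(x_0)=\chi'(x_0)\ge0$. Hence $F\ge0$ on $[x_0,\infty)$.

On each compact interval $[x_0,x_1]$, the function $\chi$ is Lipschitz and $\phi$ is a bounded positive multiple of $\chi$. By (21), the negative part $\chi^-$ satisfies
$$
(\chi^-)'(x)\le C\left(\chi^-(x)+\int_{x_0}^x\chi^-(y)\,dy\right)\quad\text{a.e.},\qquad \chi^-(x_0)=0 .
$$
Gronwall's inequality gives $\chi^-=0$. Thus $\rho\le r$ on $[x_0,\infty)$, as required.

Conversely, suppose that $\rho$ is decreasing for a sequence of premium rates $c\to\infty$. The function $u$ is integrable because $\delta\le1$. Integrating the inequality $cu\le\bar\nu+\bar\nu*u$ gives, for large $c$,
$$
\|u\|_1\le\frac{\|\bar\nu\|_1}{c-\|\bar\nu\|_1}\to0 .
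$$
As $\rho$ is decreasing, $u(y)\ge u(x)e^{-\rho(x)(y-x)}$ for $y\ge x$. Hence $u(x)/\rho(x)\le\|u\|_1$. By (20),
$$
\|cu-\bar\nu\|_\infty\le(\kappa+\bar\nu(0))\,\|u\|_1\to0 .
$$
Thus $\bar\nu$ is a limit of log-convex functions, and so it is log-convex. ∎

## Appendix A. Proof of Lemma 3

Fix $\varepsilon>0$ and put $g=V(\cdot+\varepsilon)$. On $[-\varepsilon/2,\infty)$, the derivative $g'$ is bounded and Lipschitz. Itô's formula holds for functions with an absolutely continuous derivative [20, Chapter IV, Section 7]. Up to time $\tau$, the process $U$ can leave $[0,\infty)$ only by its final jump, so the behaviour of $g$ further to the left affects only that jump. For $t\le\tau$ we therefore have
$$
\begin{aligned}
e^{-qt}g(U_t)={}&g(x)+\int_0^te^{-qs}\big(m_sg'+\eta_sg''+\mathcal Ig-qg\big)(U_s)\,ds
-\int_0^te^{-qs}g'(U_s)\,dL^c_s\\
&+\sum_{0\le s\le t}e^{-qs}\big[g(U_s)-g(U_s+\Delta L_s)\big]+\mathcal M_t ,
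\end{aligned}
$$
where $L^c$ is the continuous part of $L$ and $\mathcal M$ is a local martingale starting at $0$.

Since $g'\ge1$ on $[0,\infty)$, the two dividend terms add up to at most $-\int_{[0,t]}e^{-qs}\,dL_s$. For $y>0$, put
$$
K_s(y)=H(V'(y),V''(y))-m_sV'(y)-\eta_sV''(y)\ge0 .
$$
By (8), the integrand of the first integral is at most $-e^{-qs}K_s(U_s+\varepsilon)$. We localize, take expectations, and apply Fatou's lemma, using $g\ge S$. This gives
$$
V(x+\varepsilon)\ge v_\pi(x)+\mathrm E\big[e^{-q\tau}(V(U_\tau+\varepsilon)-S);\,\tau<\infty\big]
+\mathrm E\int_0^\tau e^{-qs}K_s(U_s+\varepsilon)\,ds .
$$
Now let $\varepsilon\downarrow0$. Right-continuity of $V$ and $V''$, together with Fatou's lemma, yields
$$
V(x)\ge v_\pi(x)+\mathrm E\big[e^{-q\tau}(V(U_\tau)-S);\,\tau<\infty\big]
+\mathrm E\int_0^\tau e^{-qs}K_s(U_s)\mathbf 1_{\{U_s>0\}}\,ds .
$$
Both extra terms are nonnegative, and $V>S$ on $(0,\infty)$. All assertions of the lemma follow. ∎

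## Appendix B. The limit in Proposition 3

We use standard facts on weak convergence from [11]. Let $M^n$ be the Brownian integral in $Y^n$, and put $\Theta^n_t=\int_0^t\alpha_n(U^n_s)\,ds$.

The characteristic exponents of $X^n$ converge to that of $X$, so $X^n$ converges in law to $X$ in the Skorokhod topology. The processes $\Theta^n$ and $\langle M^n\rangle$ are uniformly Lipschitz. Hence $(X^n,M^n,\Theta^n,\tau_n)$ is tight, where $\tau_n$ takes values in the compact space $[0,\infty]$. After passing to a subsequence and changing the probability space, we may assume that it converges almost surely to a limit $(X,M,\Theta,\tau)$. The process $M$ is continuous, and $\Theta_t=\int_0^t(m_s,\eta_s)\,ds$ with $(m_s,\eta_s)\in\operatorname{conv}A$.

Take the usual augmentation of the filtration generated by $X$, $M$, $\Theta$ and $\mathbf 1_{\{\tau\le t\}}$. We may choose $(m,\eta)$ progressively measurable. For each $n$, the increments of $X^n$ after time $t$ are independent of the past, and $M^n$ and $(M^n)^2-\langle M^n\rangle$ are martingales. The fourth moments of $M^n_t$ are bounded uniformly in $n$. These properties therefore pass to the limit at every $t$ with $\mathrm P(\tau=t)=0$, and then at every $t$ by right-continuity.

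Thus $X$ is a Lévy process in this filtration, and $M$ is a continuous martingale with bracket $2\int_0^t\eta_s\,ds$. On an extension of the space, $M=\int\sqrt{2\eta}\,dB$ for a Brownian motion $B$. Since $X$ has no continuous martingale part, $(X,B)$ has the deterministic characteristics of a Lévy process with independent components. It is therefore such a process relative to the filtration.

The reflection map is Lipschitz for the uniform norm and commutes with time changes. Hence $(Y^n,L^n,U^n)$ converges in the Skorokhod topology to $(Y,L,U)$, where $L_t=\sup_{s\le t}(Y_s-a^*)^+$. It follows that $U_t\ge0$ for $t<\tau$. At any jump of $L$ we have $U=a^*\ge0$. The limit is therefore a relaxed strategy $\pi$.

Next we bound its value. The process $Y^n$ is at most the sum of $x_n+Ct$, a martingale with variance at most $Ct$, and the upward jumps of size at least one. The last term is integrable and its law does not depend on $n$. For each $T$, the variables $L^n_T$ are thus uniformly integrable, and
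$$
\sup_n\mathrm E\int_{(T,\infty)}e^{-qt}\,dL^n_t\le C(1+T)e^{-qT}.
$$
Since $L^n\to L$ at continuity points of $L$, we have almost surely
$$
\limsup_{n\to\infty}\int_{[0,\tau_n\wedge T]}e^{-qt}\,dL^n_t\le\int_{[0,\tau]}e^{-qt}\,dL_t .
$$
Also $e^{-q\tau_n}\to e^{-q\tau}$. Letting $n\to\infty$ and then $T\to\infty$ in (15) gives $v_\pi(x)\ge V(x)$.

Finally, suppose that $U$ is continuous at $t>0$ and that $U_t\in O$. On a fixed neighbourhood of $t$, the paths $U^n$ stay, for large $n$, in a fixed compact subinterval of the component of $O$ that contains $U_t$. For large $n$, the map $\alpha_n$ equals the constant $\alpha^*(U_t)$ on this subinterval. Hence $\Theta'_t=\alpha^*(U_t)$. As $U$ has only countably many jumps, this completes the proof. ∎
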